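# Integer Dimension, Flatness and the Sparse Representation of Mutilated Functions

Claude

*Autonomous unpublished manuscript*

Candès proved that cutting a Sobolev function along a hyperplane does not make its ridgelet coefficients less sparse. His theorem concerns Lebesgue measure. We ask for which compactly supported measures $\mu$ on $\mathbb R^d$ some frame of $L_2(\mu)$, of whatever design, can do the same. Suppose that $\mu$ has lower local dimension greater than one almost everywhere, and that in some frame every half-space has coefficients in $\ell_p$ for all $p>0$. We show that the local dimension is then almost everywhere an integer, and that $\mu$ is carried by a zero-dimensional family of affine subspaces of that dimension.

The obstruction is quantitative. If the dimension is $\delta>1$, with fractional part $\alpha>0$, then no frame puts the half-spaces in $\ell_p$ for any $p<2\alpha/(1+\alpha)$. For every such $\delta$ there is a measure for which this threshold is exact. Finally, for $d\ge2$, the infimum of the exponents that can be guaranteed for all measures, uniformly over half-spaces, is the wavelet exponent $2(1-1/d)$.

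**Key Words and Phrases.** Ridgelets, frames, sparsity, nonlinear approximation, singular measures, local dimension, uncertainty principle.

**AMS subject classifications:** 41A46, 42C15, 28A75, 28A80.

## 1 Introduction

### 1.1 Linear singularities and Lebesgue measure

A sequence $(\phi_i)$ in a Hilbert space is a *frame* if the coefficient map $\Phi f=(\langle f,\phi_i\rangle)_i$ obeys
$$A_1\|f\|^2\le\|\Phi f\|_2^2\le A_2\|f\|^2,\qquad 0<A_1\le A_2<\infty. \tag{1.1}$$
If $\Phi f\in\ell_p$ with $p<2$, the $n$ largest terms of the dual frame expansion approximate $f$ with error $O(n^{-(1/p-1/2)})$.

Let $g$ be supported in the unit cube of $\mathbb R^d$ with $s$ derivatives in $L_2$, and let $H$ be the indicator of a half-space. Candès [4] showed that in a sufficiently regular ridgelet frame the mutilated function $Hg$ has coefficients in weak $\ell_p$, $1/p=s/d+1/2$, with a bound independent of $H$. In particular, if $g$ is infinitely differentiable, then for every $q>0$ there is a frame with
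$$\sup_H\|\Phi(Hg)\|_q<\infty. \tag{1.2}$$
Wavelets, by comparison, stop at the exponent $2(1-1/d)$. Related theorems hold for orthonormal ridgelets [6], for other ridgelet frames [19] and for $\alpha$-curvelets [22].

All these results measure size by Lebesgue measure. Ridgelets, however, were introduced as a constructive counterpart of neural networks [3]. There the natural norm is that of $L_2(\mu)$, where $\mu$ is the distribution of the inputs, and this distribution may well be singular. We therefore ask whether ridgelets have a substitute in $L_2(\mu)$. The substitute may depend on $\mu$ in any way and need not resemble a ridge function.

The amplitude $g$ can be absorbed into the measure, because $f\mapsto fg$ embeds $L_2(g^2\mu)$ isometrically in $L_2(\mu)$. So it is enough to study the half-spaces themselves.

### 1.2 General measures: the one-dimensional case

On the line the measure is irrelevant. Split the line at a median of $\mu$, keeping the median as a cell of its own, and repeat on both sides. The associated Haar system is an orthonormal basis of $L_2(\mu)$; compare [9]. A half-line splits at most one cell of generation $j$, and that cell has mass at most $2^{-j}$. Its coefficients therefore belong to every $\ell_p$, whatever $\mu$ may be.

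### 1.3 General measures: the higher-dimensional case

Suppose now that $\mu$ is evenly spread over a set of dimension $\delta>1$. A typical hyperplane meets about $2^{j(\delta-1)}$ occupied dyadic cubes of side $2^{-j}$, and Haar wavelets reach the exponent $2(1-1/\delta)$. For a smooth bump density, (1.2) improves on this without limit. One might expect a similar improvement on other sets.

The usual lower bounds for arbitrary bases [5, 14] do not exclude it. They embed cubes of high dimension in the class to be represented, whereas the half-spaces form a family with only $d$ parameters. The analogous question for exponentials also gives mixed evidence: some Cantor measures have Fourier bases [13], while the sphere has no Fourier frame [12]. We know of no earlier result that limits the sparsity of half-spaces in every frame for a fractal measure.

### 1.4 Results and overview

Throughout, $\mu$ is a compactly supported probability measure. Suppose that its lower local dimension equals $\delta>1$ almost everywhere, and let $\alpha$ be the fractional part of $\delta$. Our main result (section 4) is that a frame can put the half-spaces in $\ell_p$ only if
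$$p\ge\frac{2\alpha}{1+\alpha}. \tag{1.3}$$
Thus, when $\alpha>0$, no orthonormal basis approximates them at a rate $n^{-s}$ with $s>1/(2\alpha)$. No further regularity of $\mu$ is assumed, and the failure occurs for almost every hyperplane through almost every point.

The bound (1.3) is sharp in every non-integer dimension above one. For Ahlfors regular measures with $1<\delta<2$, it is the exponent that Haar wavelets reach for almost every half-space. On the Sierpiński carpet, for example, the best rate exponent for a typical half-plane is $1/(2(\delta-1))\approx0.56$. As $\delta$ increases to $2$ this exponent falls to $1/2$, although by (1.2) it can be infinite at $\delta=2$.

Integer dimension is not enough. Section 5 shows that if the lower dimension lies in $[k,k+1)$, $k\ge2$, and the half-spaces are in $\ell_p$ for a small $p$, then $\mu$ is carried by a family of affine $k$-planes, and this family has packing dimension $O(p)$. Above dimension one, therefore, sparsity of every order forces both integer dimension and flatness.

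Section 6 treats the worst measure in $\mathbb R^d$, $d\ge2$. For $p>2(1-1/d)$, every measure has an orthonormal basis in which the half-spaces are uniformly in $\ell_p$. For $p<2(1-1/d)$, no frame achieves this for the uniform distribution on a certain compact set.

### 1.5 Method

The difference of two parallel half-spaces is a thin slab. We test each slab against a ridgelet restricted to the support of $\mu$, and we estimate the interactions between these test functions in two ways.

Nearly parallel test functions are controlled by an uncertainty principle. If the support is thin, a function living on it cannot concentrate its frequencies in a typical narrow sector. Transversal test functions overlap only near a plane of codimension two, which carries little mass. Together with a dimension count, the two estimates show that no frame is strongly correlated with most of the test functions. The argument is sharp when $d-1<\delta<d$, and a generic projection reduces every non-integer dimension to that case.

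Several ingredients are borrowed. The uncertainty principle is a volume bound in the spirit of [7]. The separation of parallel from transversal interactions is familiar in restriction theory [2]. Lemma 3.2 uses the Halász–Montgomery method for large values [18].

## 2 Frames and dimensions

After rescaling, $\mu$ is supported in the closed unit ball $B$ of $\mathbb R^d$, $d\ge2$. Functions are real-valued, and $\Phi$ denotes a frame of $L_2(\mu)$. A *$k$-flat* is an affine subspace of dimension $k$. We write $S^{(\rho)}$ for the open $\rho$-neighborhood of a set $S$. The constant $C$ may change from line to line.

For $z=(u,t)\in S^{d-1}\times\mathbb R$, put
$$P_z=\{y:u\cdot y=t\},\qquad H_z=1_{\{u\cdot y>t\}}.$$
We use the measure $dz=d\sigma(u)\,dt$, where $\sigma$ is the uniform probability on the sphere, and write $|Z|=\int_Zdz$. For $0<p<2$, set
$$\kappa=\frac p{2-p},\qquad\text{so that}\qquad\frac1p-\frac12=\frac1{2\kappa}.$$

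The local dimensions $\underline\delta(x)$ and $\overline\delta(x)$ are the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$. The packing dimension of a set is the infimum of the $s$ for which the set is a countable union of sets of upper box dimension at most $s$. For families of $k$-flats it is computed in the affine Grassmannian.

We use the following standard facts [8, 16]. Packing dimension is countably stable, subadditive on products, and not increased by locally Lipschitz maps. On a set of packing dimension at most $s$, one has $\overline\delta\le s$ almost everywhere. In particular, $\overline\delta\le d$ almost everywhere.

**Definition 2.1** *A point $x$ is $p$-sparse if $\Phi H_{u,u\cdot x}\in\ell_p$ for a set of directions $u$ of positive measure. The set of these points is denoted by $X_p$.*

If every half-space has coefficients in $\ell_p$, then every point is $p$-sparse. No uniform bound is required.

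At a dyadic scale $r$, let $T_z=\{y:t<u\cdot y\le t+r\}$. For an integer $K\ge2$, put
$$Z(K,r)=\{z:\ |t|\le2,\ \|\Phi1_{T_z}\|_p\le K\}.$$
Let $X_{p,K}$ be the set of $x\in B$ such that
$$|\{z\in Z(K,r):x\in T_z\}|\ge r/K\quad\text{for all dyadic }r\le1/K. \tag{2.1}$$

**Lemma 2.2** *Almost every $x\in X_p$ with $\underline\delta(x)>1$ belongs to some $X_{p,K}$.*

**Proof of Lemma.** The restriction $\mu'$ of $\mu$ to $\{\underline\delta>1\}$ is a countable sum of measures $\nu$ with $\iint|x-y|^{-1}d\nu\,d\nu<\infty$. By the projection theorem [16, Theorem 9.7], its image under $x\mapsto u\cdot x$ is absolutely continuous for almost every $u$. Hence, for $\mu'\times\sigma$-almost every $(x,u)$ with $\Phi H_{u,u\cdot x}\in\ell_p$, the number $u\cdot x$ is a density point of $\{t:\|\Phi H_{u,t}\|_p\le K'\}$ for some integer $K'$.

Now $1_{T_{u,t}}=H_{u,t}-H_{u,t+r}$. So if $K$ is large enough, depending on $(x,u)$, then for all $r\le1/K$ at least half of the $t\in[u\cdot x-r,u\cdot x)$ satisfy $(u,t)\in Z(K,r)$. The directions for which a given $K$ works increase to a set of positive measure. They eventually have measure at least $2/K$, which gives (2.1). ∎

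Let $W$ be a linear subspace, $\pi_W$ the orthogonal projection onto it, and $\mu_W$ the image of $\mu$. The map $f\mapsto f\circ\pi_W$ is an isometry of $L_2(\mu_W)$ into $L_2(\mu)$. Its adjoint takes $\Phi$ to a frame $\Phi_W$, and half-spaces with normals in $W$ keep their coefficients. We say that $W$ is *adapted* to $x$ if $\pi_Wx$ is $p$-sparse for $\Phi_W$ and $\mu_W$ has lower dimension $\underline\delta(x)$ at $\pi_Wx$.

**Lemma 2.3** *Let $2\le l\le d$. If $x\in X_p$ and $\underline\delta(x)<l$, then the $l$-dimensional subspaces adapted to $x$ have positive measure in the Grassmannian.*

**Proof of Lemma.** A uniform direction in a uniform subspace is uniform on the sphere, so the first requirement holds with positive probability.

The second holds almost surely, by the usual potential argument [11]. Projection cannot increase the local dimension. Conversely, if $0<s<\underline\delta(x)$, then
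$$\iint|\pi_W(x-y)|^{-s}\,d\mu(y)\,dW=C\int|x-y|^{-s}\,d\mu(y)<\infty.$$
Thus the lower dimension at $\pi_Wx$ is at least $s$ for almost every $W$. ∎

## 3 An estimate at a single scale

Fix a smooth function $\psi$, supported in an interval $[-C_0,C_0]$, which equals $1$ on $[-d,d]$ and has vanishing moments through order $d$. Put
$$\psi_z(y)=r^{-1/2}\psi\big((u\cdot y-t)/r\big),\qquad C_1=2(C_0+d).$$
Given a measure $\nu$ and a number $b>0$, call a $(d-2)$-flat $V$ *heavy* if $\nu(V^{(C_1r)})>br$. Let $Z_b$ be the set of $z$ for which $P_z$ contains a heavy flat.

**Theorem 3.1** *Let $r\le1/K$ be dyadic, $M\ge1$ and $0<\gamma\le1$. Let $E\subset X_{p,K}$ be a Borel set on which*
$$\mu(B(x,r))\ge r^{d+1},\qquad\mu(B(x,Mr))\le M^{d-\gamma}\mu(B(x,r)), \tag{3.1}$$
*and put $\nu=\mu|_E$. Then, for every $b>0$ and every integer $n\ge1$,*
$$\mu(E)\le C\log\frac1r\left[M^{-\gamma/4}+(Mbn)^{1/2}+(rn^{1/\kappa})^{-1/2}+\frac1r\int_{Z_b}\nu(T_z)\,dz\right]. \tag{3.2}$$
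*The constant depends only on $d$, $K$ and the frame bounds.*

The second condition in (3.1) says that $\mu$ grows more slowly than volume between the scales $r$ and $Mr$. The frame enters the proof only through the following lemma.

**Lemma 3.2** *Let $\Phi$ be a frame of a Hilbert space, and let $(f_z)$, $(v_z)$ be bounded measurable families indexed by a finite measure space $Z$. Suppose that $\|\Phi f_z\|_p\le K$ and that the $v_z$ lie in a subspace of dimension at most $N$. Suppose also that, for some $a,b>0$ and all bounded $c$,*
$$\Big\|\int_Zc(z)v_z\,dz\Big\|^2\le a\|c\|_{L_2}^2+b\|c\|_{L_1}^2. \tag{3.3}$$
*Then, for every $n\ge1$, with $C$ depending only on the frame bounds,*
$$\int_Z|\langle f_z,v_z\rangle|\,dz\le C\big(aN+bn|Z|\big)^{1/2}\Big(\int_Z\|f_z\|^2dz\Big)^{1/2}+CKn^{-1/(2\kappa)}\int_Z\|v_z\|\,dz.$$

**Proof of Lemma.** Let $(\tilde\phi_i)$ be the canonical dual frame, and let $e_i$ be the projection of $A_1^{1/2}\tilde\phi_i$ onto the given subspace. Then $\sum_i\langle v,e_i\rangle^2\le\|v\|^2$ for all $v$. It follows that $\|e_i\|\le1$ and $\sum_i\|e_i\|^2\le N$. Put
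$$c_i(z)=\langle v_z,e_i\rangle,\qquad Z_i=\{z:c_i(z)^2\ge2b\},\qquad I_i=\int_{Z_i}c_i^2\,dz.$$
The function $c=c_i1_{Z_i}$ has $\|c\|_{L_2}^2=I_i$ and $\|c\|_{L_1}\le I_i/\sqrt{2b}$. By (3.3),
$$I_i^2=\Big\langle\int cv_z\,dz,\ e_i\Big\rangle^2\le a\|e_i\|^2I_i+\tfrac12I_i^2.$$
Hence $I_i\le2a\|e_i\|^2$ and $\sum_iI_i\le2aN$.

Let $S_z$ index the $n$ largest entries of $\Phi f_z$. Separating the values of $c_i^2$ above and below $2b$ gives
$$\int_Z\sum_{i\in S_z}c_i(z)^2\,dz\le2aN+2bn|Z|.$$
The remaining entries of $\Phi f_z$ have $\ell_2$ norm at most $Kn^{-1/(2\kappa)}$. Now split the sum
$$\langle f_z,v_z\rangle=A_1^{-1/2}\sum_i\langle f_z,\phi_i\rangle\,c_i(z)$$
into $S_z$ and its complement, and apply the Cauchy–Schwarz inequality to each part. ∎

**Proof of Theorem 3.1.** We may assume that $M$ exceeds a constant depending on $d$, since otherwise (3.2) is trivial. The set $E$ is a union of $O(\log(1/r))$ parts, on each of which $m\le\mu(B(x,r))\le2m$ for some $m$. Passing to a part only decreases the last term of (3.2). It therefore suffices to prove (3.2), without the logarithm, when $E$ is such a part.

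Consider the dyadic cubes $Q$ of side $r$ that meet $E$, with centers $y_Q$. Their number is $N\le C/m$. Covering by balls centered in $E$ gives, for every $y$,
$$\nu(B(y,\rho r))\le Cm\begin{cases}\min(\rho^d,M^{d-\gamma}),&1\le\rho\le M,\\ \rho^dM^{-\gamma},&\rho\ge M.\end{cases} \tag{3.4}$$

*Sector kernels.* Partition the sphere into cells $\omega$ of diameter at most $1/M$, each containing a cap of radius comparable to $1/M$. Choose smooth functions $\chi_\omega\ge1_\omega$, supported within $1/M$ of $\omega$, whose derivatives of order $j$ are $O(M^j)$. With $\Psi(s)=\int\psi(s+s')\psi(s')\,ds'$, define
$$G_\omega(y-y')=\iint\chi_\omega(u)\psi_z(y)\psi_z(y')\,dt\,d\sigma=\int\chi_\omega(u)\,\Psi\Big(\frac{u\cdot(y-y')}r\Big)d\sigma(u).$$
We claim that, for $|y|=\rho r$,
$$\sum_\omega|G_\omega(y)|\le C\begin{cases}(1+\rho)^{-1},&\rho\le M,\\ M^{-1}(M/\rho)^{d+1},&\rho\ge M.\end{cases} \tag{3.5}$$

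The first bound holds because the integrands are supported in the band $|u\cdot y|\le2C_0r$, which has measure $O((1+\rho)^{-1})$.

If $\rho\ge M$, only $O(M^{d-2})$ of the supports meet this band. On each of them $u\cdot y/|y|$ is a regular coordinate. By the vanishing moments, $\Psi$ is the derivative of order $d+1$ of a smooth compactly supported function. Integrating by parts $d+1$ times gives $|G_\omega(y)|\le CM^{1-d}(M/\rho)^{d+1}$, which proves (3.5).

Summing over dyadic $\rho$ and using (3.4) and (3.5), we find for every $Q$ that
$$\sum_\omega\sum_{Q'}|G_\omega(y_Q-y_{Q'})|\,\nu(Q')\le Cm\big(M^{(d-\gamma)(d-1)/d}+M^{d-1-\gamma}\big)\le CmM^{d-1-\gamma/2}.$$
Call the pair $(Q,\omega)$ *good* if the inner sum is at most $a_0=C'KmM^{-\gamma/2}$. Each cell has measure $O(M^{1-d})$. So if $C'$ is large, then for each $Q$ the cells that are not good cover at most $1/(2K)$ of the sphere.

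*Test functions.* For $z=(u,t)$ with $u\in\omega$, set
$$v_z=\sum_{Q:\,(Q,\omega)\text{ good}}\psi_z(y_Q)\,1_{Q\cap E},\qquad f_z=1_{T_z}.$$
The $v_z$ lie in a space of dimension at most $N$. We verify (3.3) on $Z=Z(K,r)\setminus Z_b$.

For $\phi\in L_2(\mu)$, put $\phi_Q=\int_Q\phi\,d\nu$. Then
$$2|\phi_Q\phi_{Q'}|\le\nu(Q')\int_Q\phi^2d\nu+\nu(Q)\int_{Q'}\phi^2d\nu.$$
Summing over the cubes that are good for $\omega$, we obtain
$$\int_{\omega\times\mathbb R}\langle\phi,v_z\rangle^2dz\le\sum_{Q,Q'}G_\omega(y_Q-y_{Q'})\,\phi_Q\phi_{Q'}\le a_0\|\phi\|^2.$$
By duality, $F_\omega=\int_{Z\cap\{u\in\omega\}}cv_z\,dz$ satisfies $\|F_\omega\|^2\le a_0\int_{Z\cap\{u\in\omega\}}c^2dz$.

Call two cells neighbors if one lies within $1/M$ of the other or of its antipode. Each cell has $O(1)$ neighbors. Neighboring pairs therefore contribute at most $Ca_0\|c\|_{L_2}^2$ to $\|\sum_\omega F_\omega\|^2$.

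Suppose next that $z,z'\in Z$ have directions in cells that are not neighbors. The function $v_z$ is $O(r^{-1/2})$ and is supported within $(C_0+d)r$ of $P_z$. The common support of $v_z$ and $v_{z'}$ is thus covered by $O(M)$ sets $V^{(C_1r)}$, where the flats $V\subset P_z$ are parallel to $P_z\cap P_{z'}$. None of them is heavy, so $|\langle v_z,v_{z'}\rangle|\le CMb$. This proves (3.3) with the constants $Ca_0$ and $CMb$.

*Conclusion.* If $x\in Q\cap T_z$, then $\psi_z(y_Q)=r^{-1/2}$. For a fixed $x$, the directions that are not good remove measure at most $r/(2K)$ from the set in (2.1). Therefore
$$\int_Z\langle f_z,v_z\rangle\,dz\ge\frac{r^{1/2}}{2K}\mu(E)-r^{-1/2}\int_{Z_b}\nu(T_z)\,dz.$$
We also have
$$|Z|\le4,\qquad\int\|f_z\|^2dz\le r,\qquad\int\|v_z\|^2dz\le C,\qquad a_0N\le CKM^{-\gamma/2}.$$
Apply Lemma 3.2 and divide by $r^{1/2}$. ∎

## 4 Main result

**Theorem 4.1** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, let $\Phi$ be a frame of $L_2(\mu)$, and let $0<p<1$. At almost every $p$-sparse point with $\underline\delta(x)>1$,*
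$$\underline\delta(x)-\lfloor\underline\delta(x)\rfloor\le\frac p{2-p}.$$

We first show that there is a forbidden range of dimensions just below the ambient one.

**Proposition 4.2** *Under the same assumptions, almost every $p$-sparse point with $\underline\delta(x)>1$ satisfies either $\overline\delta(x)\le d-1+\kappa$ or $\underline\delta(x)=d$.*

**Proof of Proposition.** By Lemma 2.2 it is enough to consider points of $X_{p,K}$. Put $h_i(x)=-\log_2\mu(B(x,2^{-i}))$, which is nondecreasing in $i$. Fix a rational $\eta$ with $0<\eta<(1-\kappa)/2$, and write $i^+=i+\lceil\eta i/(4d)\rceil$. Let $E_i$ be the set of $x\in X_{p,K}$ at which
$$h_i\ge(d-1+\kappa+\eta)\,i,\qquad h_{i^+}-h_i\le(d-\eta)(i^+-i),\qquad h_{i^+}\le(d+1)\,i^+. \tag{4.1}$$
The last two conditions give (3.1) with $r=2^{-i^+}$, $M=2^{i^+-i}$ and $\gamma=\eta$.

For a $(d-2)$-flat $V$, the set $B\cap V^{(C_1r)}$ is covered by $O(r^{2-d})$ balls of radius $r$. By the first condition, each has $\mu|_{E_i}$-mass at most $C2^{-(d-1+\kappa+\eta)i}$. Hence there are no heavy flats if we take
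$$b=CM^{d-1}2^{-(\kappa+\eta)i}.$$
Choose $n=\lceil2^{(\kappa+\eta/2)i}\rceil$. Since $M^d\le C2^{\eta i/4}$ and $\kappa<1$, both $Mbn$ and $(rn^{1/\kappa})^{-1}$ are $O(2^{-\eta i/4})$. Theorem 3.1 shows that $\mu(E_i)$ decays geometrically.

By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many $E_i$, for every rational $\eta$ as above. Almost every $x$ also satisfies the third condition of (4.1) for all large $i$. Fix such a point and suppose that $\overline\delta(x)>d-1+\kappa$.

For small $\eta$, the first condition then holds at arbitrarily large indices $i$. At such an index the second condition fails, so
$$h_{i^+}-h_i>(d-\eta)(i^+-i).$$
Since $d-\eta>d-1+\kappa+\eta$, the first condition holds again at $i^+$, and the argument repeats forever. Using monotonicity between consecutive indices, we get
$$\underline\delta(x)\ge\frac{d-\eta}{1+\eta/(4d)}.$$
Let $\eta\to0$. ∎

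**Proof of Theorem 4.1.** Only the points with $k<\underline\delta(x)<k+1$, for some $1\le k<d$, need attention. Apply Proposition 4.2 to $(\mu_W,\Phi_W)$ for each subspace $W$ of dimension $k+1$. By Fubini's theorem and Lemma 2.3, almost every such $x\in X_p$ has an adapted $W$ for which the alternative holds at $\pi_Wx$. The lower dimension there is $\underline\delta(x)<k+1$. Hence $\underline\delta(x)\le k+\kappa$. ∎

**Remark.** The measures $\mu$ and $g^2\mu$ have the same local dimensions almost everywhere on $\{g\ne0\}$. So for any fixed $g\in L_2(\mu)$, Theorem 4.1 holds on that set with $H_zg$ in place of $H_z$. The same is true of Theorem 5.1 below.

### 4.1 Finite approximations

**Corollary 4.3** *Suppose that $\underline\delta=\delta>1$ almost everywhere, where $\delta$ has fractional part $\alpha>0$. Fix an orthonormal basis of $L_2(\mu)$. For $\mu\times\sigma$-almost every $(x,u)$, the error of best $n$-term approximation of $H_{u,u\cdot x}$ is not $O(n^{-s})$ for any $s>1/(2\alpha)$.*

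Indeed, an error $O(n^{-s})$ puts the coefficients in $\ell_p$ whenever $\kappa>1/(2s)$. By Theorem 4.1, $X_p$ is a null set for every rational $p$ with $\kappa<\alpha$.

### 4.2 Optimality

Suppose first that $1<\delta<2$ and that $\mu$ is Ahlfors regular, meaning that $\mu(B(x,r))\asymp r^\delta$ on its support for $r\le1$. Take the Haar basis of $L_2(\mu)$ built on dyadic cubes. A cube $Q$ contributes $O(1)$ wavelet coefficients, each at most $\mu(Q)^{1/2}$, and only if the hyperplane meets it. Thus, for every $u$,
$$\int_{-1}^1\|\Phi H_{u,t}\|_p^p\,dt\le C\sum_{j\ge0}2^{-j}2^{j\delta(1-p/2)}.$$
This is finite for $p>2(1-1/\delta)=2\alpha/(1+\alpha)$. On every such measure, Haar wavelets have the optimal exponent for almost every half-space.

In higher dimensions we reach the threshold by combining Haar wavelets with ridgelets.

**Theorem 4.4** *Let $\delta=k+\alpha<d$, where $k\ge1$ is an integer and $0<\alpha<1$. There is a compactly supported probability measure on $\mathbb R^d$, of local dimension $\delta$ almost everywhere, such that for every $p>2\alpha/(1+\alpha)$ some frame satisfies $\sup_z\|\Phi H_z\|_p<\infty$.*

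**Proof of Theorem 4.4.** It suffices to work in $\mathbb R^k\times\mathbb R$, with $p<1$. Let $g$ be smooth, supported in the open unit cube of $\mathbb R^k$, and normalized in $L_2$. Let $\nu$ be the natural measure on the two-piece Cantor set in $[0,1]$ with ratio $\varrho=2^{-1/\alpha}$. Put $\mu=g^2dx'\otimes\nu$.

Choose $0<\vartheta<1$ with $p(\vartheta+\alpha)>2\alpha$, and define $q$ by $1/p=(1-\vartheta)/q+\vartheta/2$. By (1.2), or by section 1.2 if $k=1$, the space $L_2(g^2dx')$ has a frame $\Phi_0$ in which the half-spaces are uniformly in $\ell_q$. Let $\Phi$ be its tensor product with the Haar basis of $L_2(\nu)$.

Write $u=(u',u'')$ and $f_y=H_{u,t}(\cdot,y)$. For a Cantor interval $I$, let $y_I$ be its left endpoint and $\hat I$ its parent. Telescoping over the generations gives, in $L_2(\mu)$,
$$H_{u,t}=f_0\otimes1+\sum_{j\ge1}\ \sum_{|I|=\varrho^j}(f_{y_I}-f_{y_{\hat I}})\otimes1_I.$$

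Put $\lambda_j=1+|u'|\varrho^{-j}$. A term of generation $j$ vanishes unless $\hat I$ meets $\{y:|u''y-t|\le C|u'|\}$, which leaves $O(\lambda_j^\alpha)$ terms. Each difference $f_{y_I}-f_{y_{\hat I}}$ has $L_2$ norm $O(\lambda_j^{-1/2})$ and coefficients bounded in $\ell_q$. By Hölder's inequality its coefficients have $\ell_p$ norm $O(\lambda_j^{-\vartheta/2})$. The Haar coefficients of $1_I$ have $\ell_p$ norm $O(\varrho^{j\alpha/2})$. Hence
$$\|\Phi H_{u,t}\|_p^p\le C\sum_{j\ge0}\lambda_j^{\alpha-\vartheta p/2}\varrho^{j\alpha p/2}.$$
Since $1\le\lambda_j\le2\varrho^{-j}$, the choice of $\vartheta$ bounds this sum independently of $u$ and $t$. ∎

## 5 Flatness

The measure in Theorem 4.4 is carried by a thin family of flats. From dimension two onward, such a structure is necessary for small $p$.

**Theorem 5.1** *There are constants $p_d,C_d>0$ with the following property. Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, let $\Phi$ be a frame of $L_2(\mu)$, and let $0<p\le p_d$ and $2\le k\le d$. Then there is a family of $k$-flats, of packing dimension at most $C_dp$, that covers almost every $p$-sparse point with $k\le\underline\delta(x)<k+1$.*

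**Corollary 5.2** *Let $\mu$ and $\Phi$ be as in Theorem 5.1.*

1. *Let $Y$ be the set of points that have $\underline\delta(x)>1$ and are $p$-sparse for every $p>0$. At almost every $x\in Y$, the dimensions $\underline\delta(x)$ and $\overline\delta(x)$ equal one integer $k(x)$. For each $k$, a family of $k$-flats of packing dimension zero covers almost every $x\in Y$ with $k(x)=k$.*

2. *Suppose that $\mu$ has a density on a $C^2$ submanifold of dimension $k\ge2$. If $p$ is small enough, depending only on $d$, then the second fundamental form vanishes at almost every $p$-sparse point.*

We use two elementary facts about flats. Here $0<s,h,\rho\le1$.

**(F1)** If $V,V'$ are $l$-flats and some point of $V'\cap2B$ is at distance at least $h$ from $V$, then $B\cap V^{(s)}\cap V'^{(s)}$ lies within $Cs/h$ of an $(l-1)$-flat.

To see this, take an affine function with unit gradient that vanishes on $V$ and is at least $h$ at the given point. We may assume that $s\le h/4$ and that the intersection is nonempty. The restriction of the function to $V'$ then has gradient at least $h/8$, and its zero set is the required flat.

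**(F2)** Call $k$ points of $B$ *$\rho$-spread* if each is at distance at least $\rho$ from the affine span of the others. If they lie within $s$ of a flat $L$, then the part of their span in $2B$ lies within $Cs/\rho$ of $L$. If $\dim L=k-1$, then $L\cap2B$ also lies within $Cs/\rho$ of their span.

The first assertion holds because barycentric coordinates on $2B$ are $O(1/\rho)$. The second follows from the symmetry of the angle between subspaces of equal dimension.

The next lemma says that many heavy flats must assemble into a hyperplane. It is an elementary relative of the continuum Beck theorem [20].

**Lemma 5.3** *Let $d=k+1\ge3$, let $0<\eta\le1/(2500k)$, and let $r$ be small enough in terms of $d$ and $\eta$. Let $\nu$ be a measure on $B$, of mass at most one, with*
$$\nu(B(y,\rho))\le r^{-\eta}\rho^k\qquad(y\in\mathbb R^d,\ r\le\rho\le1).$$
*Put $b=r^\eta$. If $|Z_b|\ge r^\eta$, then some hyperplane $P$ has $\nu(P^{(\sqrt r)})\ge r^{25k\eta}$.*

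**Proof of Lemma.** Write $N(V)=B\cap V^{(C_1r)}$. Let $V$ be a $(k-1)$-flat, $U$ a flat of dimension at most $k-2$, and $r\le\rho\le1$. Covering by balls gives
$$\nu(V^{(\rho)})\le Cr^{-\eta}\rho,\qquad\nu(U^{(\rho)})\le Cr^{-\eta}\rho^2,\qquad\nu(N(V)\cap U^{(\rho)})\le Cr^{1-\eta}\rho. \tag{5.1}$$
For a heavy $V$, let $\nu_V$ be the normalized restriction of $\nu$ to $N(V)$. With $\rho_0=r^{3\eta}$, the last bound gives
$$\nu_V(U^{(\rho_0)})\le Cr^\eta. \tag{5.2}$$
Let $\mathcal G$ be the set of $\rho_0$-spread $k$-tuples that lie in $N(V)$ for some heavy $V$.

*Many tuples belong to $\mathcal G$.* Choose $z$ uniformly in $Z_b$, then a heavy flat $V\subset P_z$ by a measurable rule, and then $k$ independent points from $\nu_V$. By (5.2), they form a member of $\mathcal G$ with probability at least $1/2$.

The hyperplanes passing within $C_1r$ of all points of a spread tuple have measure at most $Cr(r/\rho_0)^{k-1}$. On $\mathcal G$, the law of our tuple therefore has density at most
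$$r^{-\eta}\,r^{-k(1+\eta)}\,Cr(r/\rho_0)^{k-1}=Cr^{-(4k-2)\eta}$$
with respect to $\nu^k$.

Call $(x_1,\dots,x_{k-1})$ *popular* if the points completing it to a member of $\mathcal G$ have $\nu$-measure at least $r^{4k\eta}$. The members of $\mathcal G$ with an unpopular beginning have probability $O(r^{2\eta})$. So there is a heavy $V$ for which the popular tuples have $\nu_V^{k-1}$-measure at least $1/4$. For this $V$,
$$(\nu_V^{k-1}\times\nu)(\mathcal G)\ge r^{4k\eta}/4.$$

Put $h=r^{(4k+2)\eta}$. By (5.1), at least half of this lower bound remains when the last point is required to lie outside $V^{(h)}$. We can thus fix $y\notin V^{(h)}$ and $x_1,\dots,x_{k-2}\in N(V)$ such that
$$S=\{x\in N(V):(x_1,\dots,x_{k-2},x,y)\in\mathcal G\}\quad\text{satisfies}\quad\nu(S)\ge r^{1+(4k+1)\eta}/8.$$

*A pencil of heavy flats fills a hyperplane.* Let $U$ be the $(k-2)$-flat spanned by $x_1,\dots,x_{k-2},y$, and let $P$ be the hyperplane spanned by $V$ and $y$. Write $[U,x]$ for the span of $U$ and a point $x$. For $x\in S$, put
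$$D_x=\{w\in B\setminus U^{(\rho_0)}:\operatorname{dist}(w,[U,x])\le Cr/\rho_0\}.$$
By (F2), $D_x$ contains $N(V')\setminus U^{(\rho_0)}$ for some heavy $V'$. Hence $\nu(D_x)\ge r^{1+\eta}/2$, by (5.2). The points spanning $[U,x]$ lie within $C_1r$ of $P$, so (F2) also gives $D_x\subset P^{(\sqrt r)}$.

Now fix $w$. If $w\in D_x$, then
$$\operatorname{dist}(x,[U,w])=\operatorname{dist}(w,[U,x])\,\frac{\operatorname{dist}(x,U)}{\operatorname{dist}(w,U)}\le Cr^{1-6\eta}.$$
The flat $[U,w]$ contains $y$, which is at distance at least $h$ from $V$. By (F1), all such $x$ lie within $Cr^{1-(4k+8)\eta}$ of a $(k-2)$-flat. By (5.1), they have measure at most $Cr^{2-(8k+17)\eta}$. Fubini's theorem now yields
$$\frac{r^{2+(4k+2)\eta}}{16}\le\int_S\nu(D_x)\,d\nu(x)\le Cr^{2-(8k+17)\eta}\,\nu(P^{(\sqrt r)}).$$
Since $12k+19<25k$, the lemma follows. ∎

**Proof of Theorem 5.1.** The case $k=d$ is trivial.

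*Codimension one.* Let $d=k+1$. Put $\eta=11\kappa$ and $\beta=25k\eta$, and take $p$ so small that $\beta\le1/100$. By Lemma 2.2 and Proposition 4.2, almost every point under consideration belongs, for some $K$, to
$$X=\{x\in X_{p,K}:K^{-1}\rho^{k+2\kappa}\le\mu(B(x,\rho))\le K\rho^{k-\kappa}\text{ for }0<\rho\le1\}.$$
It is enough to cover one such set.

Let $r=2^{-j}$ be small. Select hyperplanes one at a time, for as long as the $\sqrt r$-neighborhood of a new one covers mass at least $r^\beta$ of the part of $X$ not yet covered. This produces a family $\mathcal P_j$ of at most $r^{-\beta}$ hyperplanes. Let $E_j$ be the uncovered part of $X$, and put $\nu=\mu|_{E_j}$ and $b=r^\eta$. Lemma 5.3 gives $|Z_b|<r^\eta$.

Since $k-\kappa>1$, we have
$$\int\nu(T_z)^2dz\le Cr^2\iint|x-y|^{-1}d\nu\,d\nu\le Cr^2.$$
The Cauchy–Schwarz inequality therefore bounds the last term of (3.2) by $Cr^{\eta/2}$.

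Take $M=r^{-8\kappa}$ and $n=\lceil r^{-2\kappa}\rceil$. On $X$,
$$\frac{\mu(B(x,Mr))}{\mu(B(x,r))}\le K^2M^kr^{-3\kappa}\le M^{k+1/2},$$
so (3.1) holds with $\gamma=1/2$. Also $Mbn\le2r^\kappa$ and $rn^{1/\kappa}\ge1/r$. Theorem 3.1 gives $\sum_j\mu(E_j)<\infty$. Thus almost every $x\in X$ lies within $2^{-j/2}$ of some $P_j(x)\in\mathcal P_j$ for all large $j$.

We next compare consecutive scales. If $P\in\mathcal P_j$ and $P'\in\mathcal P_{j+1}$ make an angle at least $r^{1/4}$, their $\sqrt r$-neighborhoods intersect within $Cr^{1/4}$ of a $(k-1)$-flat. All these intersections together have $\mu|_X$-mass at most $Cr^{-2\beta+(1-\kappa)/4}$, which is summable in $j$.

For almost every $x\in X$, then, the hyperplanes $P_j(x)$ converge to a hyperplane through $x$, and are eventually within $C2^{-j/4}$ of it. For each $j_0$, the hyperplanes that are within $C2^{-j/4}$ of $\mathcal P_j$ for all $j\ge j_0$ form a set of upper box dimension at most $4\beta$. The union over $j_0$ is the required family.

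*Higher codimension.* Choose independent uniform subspaces $W_1,W_2,\dots$ of dimension $k+1$. A proper linear subspace of $\bigwedge^{k+1}\mathbb R^d$ contains the Plücker vector of almost no $W$. By Lemma 2.3 and Fubini's theorem, we can therefore fix the sequence so that, for almost every $x$ under consideration, the Plücker vectors of the $W_j$ adapted to $x$ span $\bigwedge^{k+1}\mathbb R^d$.

Apply the first part in each $W_j$ and pull the resulting hyperplanes back to $\mathbb R^d$. This gives a family $\mathcal P$ of packing dimension at most $4\beta$. For almost every $x$ and every $W_j$ adapted to it, some member of $\mathcal P$ passes through $x$ and has its normal in $W_j$.

Let $L\ni x$ be a flat of dimension greater than $k$. By the spanning property, $L$ projects onto some adapted $W_j$. Hence a member of $\mathcal P$ through $x$ cuts $L$ transversally. Starting from $\mathbb R^d$ and repeating, we place $x$ on an intersection of $d-k$ members of $\mathcal P$ with independent normals. Such an intersection is a locally Lipschitz function of the hyperplanes. These $k$-flats therefore form a family of packing dimension at most $4\beta(d-k)$. ∎

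**Proof of Corollary 5.2.** By Theorem 4.1, $\underline\delta$ is an integer $k\ge2$ almost everywhere on $Y$. Fix $k$, and let $\mathcal A_l$ be the family supplied by Theorem 5.1 for $p=1/l$. For large $l_0$, the family $\mathcal A=\bigcup_{l\ge l_0}\mathcal A_l$ is a countable union of sets of upper box dimension less than $1/3$.

Consider pairs of flats taken from two of these sets and separated by a fixed $h$ in the sense of (F1). They fall into $O(s^{-2/3})$ groups of diameter $s$. By (F1), their intersections in $B$ are covered by $O(s^{-2/3}s^{-(k-1)})$ balls of radius $s$. So the points of $B$ lying on two distinct members of $\mathcal A$ have packing dimension less than $k$, and almost no point with $\underline\delta=k$ is among them.

Almost every $x\in Y$ with $\underline\delta(x)=k$ therefore lies on exactly one member of $\mathcal A$. That member belongs to $\bigcap_{l\ge l_0}\mathcal A_l$, a family of packing dimension zero. The union of these flats has packing dimension at most $k$, so $\overline\delta(x)\le k$ almost everywhere on it. This proves the first assertion.

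For the second, take a point where the second fundamental form is nonzero. Near it, the manifold is a graph over its tangent plane, and some component $F$ of the graph function has $\partial_1^2F\ne0$ in suitable coordinates. Every $k$-flat lies in a hyperplane that involves only the tangent coordinates $x'$ and this component.

On a small neighborhood, any function $a\cdot x'+a'F(x')-t$ with $|a|^2+a'^2=1$ has a first or second directional derivative bounded away from zero, uniformly in $a,a',t$. Hence, in that neighborhood, the points within $s$ of any $k$-flat have surface measure $O(s^{1/2})$. A family of packing dimension below $1/2$ therefore covers only a null set there. Now apply Theorem 5.1 with $C_dp<1/2$. ∎

## 6 The worst measure

**Theorem 6.1** *Let $d\ge2$.*

1. *If $2(1-1/d)<p<2$, then for every compactly supported probability measure $\mu$ on $\mathbb R^d$ there is an orthonormal basis of $L_2(\mu)$ with $\sup_z\|\Phi H_z\|_p\le C(d,p)$.*

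2. *There is a compact set $\Omega\subset\mathbb R^d$ of positive volume such that $\sup_z\|\Phi H_z\|_p=\infty$ for every frame of $L_2(\Omega)$ and every $p<2(1-1/d)$.*

The first assertion is a consequence of Matoušek's partition theorem [15], which we use in the following form. If $N$ is a large multiple of $J$, any $N$ points of $\mathbb R^d$ can be divided into at most $J$ classes of size at most $2N/J$, so that every hyperplane strictly separates two points of at most $CJ^{1-1/d}$ classes.

**Proof of the first assertion.** Say that a half-space *splits* a measure if both it and its complement have positive mass. Approximate $\mu$ weakly by uniform measures on finite sets, partition these sets, and pass to a subsequence. This gives $\mu=\sum_{i\le J}\mu_i$, where each $\mu_i$ has mass at most $2/J$.

If $\{u\cdot y>t\}$ splits $\mu_i$, then both open sides of $P_{u,t+\epsilon}$ have positive $\mu_i$-mass for small $\epsilon>0$. This property passes to the approximating classes. So every half-space splits at most $CJ^{1-1/d}$ of the $\mu_i$.

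We now make the pieces disjoint. Set aside, as singleton cells, the atoms of mass greater than $\epsilon_0=2^{-J}/J$. Divide the rest into sets $Y_I$, where $I$ is the set of indices with $d\mu_i/d\mu>0$. Each $Y_I$ can be divided into parts indexed by $i\in I$, of masses at most $\mu_i(Y_I)+\epsilon_0$. Collect the parts with index $i$ into one cell. This cell has mass at most $3/J$, and it is split only if $\mu_i$ is split.

Repeat the construction inside every cell that is not a singleton. Each cell has at most $J+J2^J$ children. Choose $J$ so large that $CJ^{1-1/d}(3/J)^{p/2}\le1/2$. Then, for any half-space,
$$\sum_{Q\text{ split, of generation }j}\mu(Q)^{p/2}\le2^{-j}. \tag{6.1}$$

Take the Haar system of this tree and complete it to an orthonormal basis. By (6.1), every half-space lies in the closed span of the Haar system. Apart from the constant function, only split cells contribute. Each contributes a bounded number of coefficients of size at most $\mu(Q)^{1/2}$. Summing (6.1) over $j$ finishes the proof. ∎

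The second assertion needs a one-sided restricted isometry estimate of the type proved in [21]. We include a short proof by Maurey's sampling method, following the approach of [1, 10].

**Lemma 6.2** *Suppose that $r$ and $Nr^d$ are small enough, and put $\Lambda=\log(1/r)$. There are points $y_1,\dots,y_{N'}\in B$, with $N/2\le N'\le N$ and mutual distances greater than $2r$, such that for every bounded $c$ on $S^{d-1}\times[-2,2]$ the function $F=\int c(z)\psi_z\,dz$ satisfies*
$$\frac1{N'}\sum_iF(y_i)^2\le Cr^d\|c\|_{L_2}^2+\frac{C\Lambda^3}{rN}\|c\|_{L_1}^2.$$

**Proof of Lemma.** We have $|\hat\psi(s)|^2\le C|s|^{d-1}$. For $\phi\in L_2(B)$, Plancherel's formula gives
$$\int\langle\phi,\psi_z\rangle^2dz\le Cr\iint|\hat\phi(\lambda u)|^2|\hat\psi(r\lambda)|^2\,d\lambda\,d\sigma\le Cr^d\|\phi\|_2^2.$$
By duality, $\|F\|_{L_2(B)}^2\le Cr^d\|c\|_{L_2}^2$.

Choose $N$ independent uniform points in $B$. Normalize $F$ so that it is an average of functions $\pm\psi_z/\|\psi_z\|_\infty$. We show that, with probability tending to one, all such $F$ satisfy
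$$\frac1N\sum_iF(y_i)^2\le C\|F\|_{L_2(B)}^2+C\Lambda^3/N. \tag{6.2}$$
At the cost of a uniform error $r^d$, we may restrict $z$ to a fixed set of $r^{-C}$ parameters.

For dyadic $\tau\in[N^{-1/2},1]$, let $\mathcal F_\tau$ consist of the averages of $\lceil C\tau^{-2}\Lambda\rceil$ of these functions. Then $\log\#\mathcal F_\tau\le C\tau^{-2}\Lambda^2$. Sample from the average that defines $F$ and apply Hoeffding's inequality. This yields $F'\in\mathcal F_\tau$ with $|F-F'|\le\tau/4$ at every $y_i$, and also outside a subset of $B$ of volume $1/N$.

A binomial variable exceeds twice its mean by $s$ with probability at most $e^{-s}$. Apply this to the number of sample points in $\{|F'|>3\tau/4\}$, and take a union bound over $F'$ and $\tau$. With probability tending to one, for all $F$ and $\tau$,
$$\#\{i:|F(y_i)|>\tau\}\le CN\operatorname{vol}\{y\in B:|F(y)|>\tau/2\}+C\tau^{-2}\Lambda^2.$$
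Multiplying by $\tau^2/N$ and summing over $\tau$ gives (6.2).

Finally, the expected fraction of points with a neighbor within $2r$ is $O(Nr^d)$. Discard those points and undo the normalization. ∎

**Proof of the second assertion.** Let $\Omega(r,N)$ be the union of the closed balls of radius $r$ about the points of Lemma 6.2, with its uniform probability measure. Let $v_z$ equal $\psi_z(y_i)$ on the $i$th ball, so that $v_z=r^{-1/2}$ on $T_z$.

Suppose that a frame satisfies $\|\Phi1_{T_z}\|_p\le K'$ for all $z\in\omega\times[-2,2]$, where $\omega$ is a cap. Lemmas 3.2 and 6.2 give
$$\sigma(\omega)\le C\left[(Nr^d)^{1/2}+\Big(\frac{n\Lambda^3}{rN}\Big)^{1/2}+K'(rn^{1/\kappa})^{-1/2}\right]. \tag{6.3}$$

Take distinct points $x_l$ of the unit sphere converging to a further point $x_\infty$. Put $\rho_l=\frac1{100}\inf_{l'\ne l}|x_l-x_{l'}|^2$. The tangent plane at $x_l$ is at distance $|x_l-x_{l'}|^2/2$ from $x_{l'}$. So there is a cap $\omega_l$ about the direction $x_l$ such that a hyperplane with normal in $\omega_l$ which meets $B(x_l,3\rho_l)$ misses all the other balls $B(x_{l'},3\rho_{l'})$.

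Choose $r_l$ so small that Lemma 6.2 applies with $N_l=\lfloor r_l^{-d+1/l}\rfloor$, and that
$$r_l^{1/l}\le\min\{\rho_l^d,\ (\sigma(\omega_l)/l)^2\}.$$
Set $\Omega_l=x_l+\rho_l\,\Omega(r_l,N_l)$ and $\Omega=\{x_\infty\}\cup\bigcup_l\Omega_l$.

Suppose that some frame of $L_2(\Omega)$ puts the half-spaces uniformly in $\ell_p$, where $p<2(1-1/d)$, that is, $\kappa<d-1$. Its restriction to $\Omega_l$ is a frame with the same bounds. The rescaled slabs in (6.3), with normals in $\omega_l$, meet no other $\Omega_{l'}$. Since $\operatorname{vol}\Omega_l\ge C^{-1}r_l^{2/l}$, normalizing the measure gives (6.3) with $K'\le Cr_l^{-1/l}$.

Fix $\kappa<\kappa'<d-1$ and take $n=\lceil r_l^{-\kappa'}\rceil$. For large $l$, all three terms in (6.3) are $O(r_l^{1/(2l)})$. Thus $\sigma(\omega_l)\le C\sigma(\omega_l)/l$, which is impossible. ∎

## 7 Discussion

### 7.1 Sparsity as a geometric property

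Corollary 5.2 resembles the theorems of Marstrand and Preiss [16], in which the existence of densities forces integer dimension and rectifiability. Our hypothesis is of a different kind, and our conclusion excludes curvature as well. This does not conflict with ridgelet transforms on the sphere [17]. Those are designed for great circles, which form a null set among all plane sections.

The lower bounds concern the coefficients $\langle f,\phi_i\rangle$, as does the theorem of [4]. They say nothing about unrestricted selection from a redundant dictionary, which could contain the half-spaces themselves. They limit the procedure that makes ridgelets attractive: a stable linear transform whose output is sparse.

### 7.2 Open questions

Our conditions are necessary, and we have not characterized the measures that admit a sparse frame. Theorem 6.1 shows that, for bounds uniform over half-spaces, even a bounded density is not sufficient. We have also left the endpoint exponents undecided.

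For $\delta>2$, Theorems 4.1 and 4.4 determine the best exponent among all measures of a given non-integer dimension, but they do not determine the exponent of each measure. The Menger sponge is a natural first case. It would also be interesting to find the largest $p$ for which Corollary 5.2 forces a manifold to be flat.

## References

[1] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, pages 65–70. Springer, 2014.

[2] J. Bourgain and L. Guth. Bounds on oscillatory integral operators based on multilinear estimates. *Geom. Funct. Anal.*, 21:1239–1295, 2011.

[3] E. J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6:197–218, 1999.

[4] E. J. Candès. Ridgelets and the representation of mutilated Sobolev functions. *SIAM J. Math. Anal.*, 33:347–368, 2001.

[5] D. L. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.*, 1:100–115, 1993.

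[6] D. L. Donoho. Orthonormal ridgelets and linear singularities. *SIAM J. Math. Anal.*, 31:1062–1099, 2000.

[7] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49:906–931, 1989.

[8] K. Falconer. *Techniques in Fractal Geometry*. Wiley, 1997.

[9] M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.*, 3:457–474, 1997.

[10] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, pages 163–179. Springer, 2017.

[11] B. R. Hunt and V. Yu. Kaloshin. How projections affect the dimension spectrum of fractal measures. *Nonlinearity*, 10:1031–1046, 1997.

[12] A. Iosevich, C.-K. Lai, B. Liu, and E. Wyman. Fourier frames for surface-carried measures. *Int. Math. Res. Not.*, 2022:1644–1665, 2022.

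[13] P. E. T. Jorgensen and S. Pedersen. Dense analytic subspaces in fractal $L^2$-spaces. *J. Anal. Math.*, 75:185–228, 1998.

[14] B. S. Kashin. Approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov.*, 172:187–191, 1985.

[15] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.

[16] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[17] J. D. McEwen and M. A. Price. Scale-discretised ridgelet transform on the sphere. arXiv:1510.01595.

[18] H. L. Montgomery. *Topics in Multiplicative Number Theory*. Lecture Notes in Math. 227. Springer, 1971.

[19] A. Obermeier and P. Grohs. On the approximation of functions with line singularities by ridgelets. arXiv:1601.05624.

[20] T. Orponen, P. Shmerkin, and H. Wang. Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem. *Geom. Funct. Anal.*, 34:164–201, 2024.

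[21] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61:1025–1045, 2008.

[22] M. Schäfer. The role of $\alpha$-scaling for cartoon approximation. arXiv:1612.01036.
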